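# Split Hamiltonian Monte Carlo with bounces: nearly linear cost per sample for preconditioned logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting and preconditioning make Hamiltonian Monte Carlo very efficient on logistic regression posteriors that are close to Gaussian. We prove that, up to logarithmic factors, the same cost per sample can be reached however far the posterior is from Gaussian. Our sampler integrates a piecewise linear part of the potential exactly and handles the rest by random reflections of the momentum. It has no stepsize and preserves the posterior exactly. We assume that rough estimates of the posterior mean and covariance are given, and that the Gram matrix of the preconditioned covariates has been stored. Then, for arbitrary data with $n$ observations and $d$ parameters and any Gaussian prior, an effective sample at stationarity costs $O((n+d)d\log^8(n+d))$ real-arithmetic operations on average. This holds for all observables of at most polynomial kurtosis, and no condition number enters the bound. The proof rests on a reverse Cramér–Rao inequality for the Hessian of the potential. Poisson regression is also covered.

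## 1 Introduction

This paper concerns the cost of sampling from regression posteriors with Hamiltonian Monte Carlo (HMC) when nothing is assumed about the data.

For a target $\pi\propto\exp(-U(\theta))$ on $\mathbb R^d$, split HMC [28] writes $U=U_0+U_1$, follows the dynamics of $U_0$ exactly, and accounts for $U_1$ by kicks to the momentum. The hope is that the stiffness of $U_0$ will then cost nothing. Casas, Sanz-Serna and Shaw [9] showed that this fails for quadratic $U_0$, because the highest frequency still limits the stepsize (see also [10]). They removed the limitation by using the Hessian of $U$ at the mode as mass matrix. In their logistic regression experiments, a handful of gradient evaluations then produces an effectively independent sample. They justify the splitting by the Bernstein–von Mises theorem. In general the Gaussian approximation requires $d^2\ll n$ [17], and it may be poor for nearly separable data. We ask whether a similar efficiency is available for *every* data set.

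The guarantees we know of depend on the data.

- The bounds for leapfrog HMC [6] and for Gibbs sampling [3] grow polynomially with the condition number of $U$. For logistic regression that number may be arbitrarily large, and linear preconditioning does not always reduce a condition number [15].
- The $d^{o(1)}$ query bound in [25] is for bounded condition number.
- Lee, Song and Vempala [19] obtain polylogarithmic dependence on $d$, with polynomial dependence on the condition number and on an incoherence parameter of the design.
- Closest to our aim, Chak and Zanella [11] prove that Gibbs sampling needs $\tilde O(nd)$ operations for Gaussian covariates, well-specified responses, bounded signal and $n\gtrsim d\log d$. Their result includes the burn-in, which ours does not.

We make three contributions.

1. Section 3 shows that preconditioning alone does not remove stiffness. There are logistic posteriors whose frequencies are widely spread for every mass matrix. There are others where a good mass matrix exists, but the Hessian at the mode leaves a frequency ratio of order at least $d^{1/4}$.
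2. Section 4 locates the stiffness that remains. Precondition with the inverse covariance, and shorten every covariate vector of length greater than one to unit length. The resulting *capped Hessian* has polylogarithmic norm with high posterior probability, for every data set (Theorem 2).
3. Sections 5 and 6 construct a split sampler that is sensitive only to the capped Hessian. Our main result, Theorem 3, says that at stationarity it produces an effective sample for the arithmetic cost of $O(\log^8(n+d))$ dense gradient evaluations, for observables of at most polynomial kurtosis. The constant does not depend on the covariates, the responses or the Gaussian prior. A similar bound holds in total variation from a warm start.

Theorem 3 concerns the cost per sample after a set-up phase. It takes as given constant-accuracy estimates of the posterior mean and covariance, and a stored Gram matrix of order $n+d$. The estimates and a starting point may be obtained once with a general-purpose log-concave sampler [21]; we do not improve on that step. We count arithmetic operations, not calls to a gradient oracle. Constants and logarithmic powers have not been optimized, and we report no experiments.

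The components of the sampler are known. Reflections attached to individual terms of a potential come from [27, 7], and the subtraction of control variates from [4]. Reflections were combined with Hamiltonian dynamics in [30, 5, 24]. Exact integration across hyperplanes appears in [26], and Gram matrix updates in [12]. Our convergence argument adapts the hypocoercivity technique of [14, 1, 22]. What is new, as far as we know, is the particular splitting, Theorem 2, and the resulting data-independent bounds.

Two appendices contain the proof that the sampler is exact and the proof of a matrix concentration inequality.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants. We write $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. For a random scalar or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its absolute value or operator norm.

### 2.1 The target

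We consider potentials
$$
U(\theta)=b^T\theta+\sum_{i=1}^N\phi_i(s_i),\qquad s_i=o_i+x_i^T\theta,\qquad x_i\neq0. \tag{1}
$$
Each term is *logistic*, $\phi_i(s)=\log(1+e^s)$, *Poisson*, $\phi_i(s)=e^s$, or *Gaussian*, $\phi_i(s)=s^2/2$. Logistic or Poisson regression with $n$ observations and a Gaussian prior has this form with $N=n+d$: the responses enter through $b$, and the prior supplies $d$ Gaussian terms. A flat prior gives $N=n$.

Our only assumption on (1) is that $e^{-U}$ is integrable. The $x_i$ then span $\mathbb R^d$, so $N\ge d$ and the Hessian
$$
\mathcal J(\theta)=\sum_iD_i\,x_ix_i^T,\qquad D_i=\phi_i''(s_i),
$$
is positive definite. The variables $D_i$ and $\phi_i'(s_i)$ are bounded by a multiple of $1+|\theta|+|U|$, so they have moments of all orders under $\pi$. All three types of term satisfy $|\phi_i'''|\le\phi_i''$, whence
$$
e^{-|t|}\phi_i''(s)\le\phi_i''(s+t)\le e^{|t|}\phi_i''(s). \tag{2}
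$$
The mean and covariance of $\pi$ are denoted by $\mu$ and $\Sigma$.

### 2.2 Hamiltonian Monte Carlo and its cost

HMC with mass matrix $M$ uses the Hamiltonian $H(\theta,p)=\frac12p^TM^{-1}p+U(\theta)$ and the law $\Pi\propto e^{-H}$. A transition draws $p\sim\mathcal N(0,M)$ and then applies dynamics that preserve $\Pi$.

For a stationary chain $(\theta^{(k)})$, the integrated autocorrelation time of an observable $f$ is
$$
\tau_f=1+2\sum_{k\ge1}\operatorname{Corr}\big(f(\theta^{(0)}),f(\theta^{(k)})\big).
$$
As in [9], the *cost of an effective sample* is $\tau_f$ times the mean cost of a transition. We charge unit cost for real arithmetic, comparisons, $\exp$, $\log$, square roots, and standard uniform or normal variates. With dense covariates, one evaluation of $\nabla U$ costs of the order of $Nd$.

### 2.3 Facts on log-concave distributions

We use the following published results.

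**(F1)** The Brascamp–Lieb inequality [8]: $\operatorname{Var}f\le\mathbb E[\nabla f^T\mathcal J^{-1}\nabla f]$ for smooth $f\in L^2(\pi)$.

**(F2)** Klartag's bound [18]: $\operatorname{Var}f\le C\log(2d)\,\|\Sigma\|\,\mathbb E|\nabla f|^2$ for smooth $f\in L^2(\pi)$.

**(F3)** Let $\mathcal Lu=\Delta u-\nabla U^T\nabla u$. For $u\in C_c^\infty(\mathbb R^d)$, Bochner's identity reads
$$
\|\mathcal Lu\|_2^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E[\nabla u^T\mathcal J\nabla u]. \tag{3}
$$
These functions $\mathcal Lu$ are dense in the mean-zero subspace of $L^2(\pi)$ (see [13]).

**(F4)** A nonconstant affine function $Y$ of $\theta\sim\pi$ has a log-concave density. That density is at most $(\operatorname{Var}Y)^{-1/2}$, and $\mathbb P(|Y|>t\|Y\|_2)\le e^{1-t}$ [21, Section 5].

We also use a consequence of Schur's theorem on the entrywise product $\circ$. If $A\preceq aI$ and $B\succeq0$, then $(aI-A)\circ B\succeq0$, that is,
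$$
A\circ B\preceq a\operatorname{diag}(B). \tag{4}
$$

## 3 Shortcomings of preconditioning alone

For Gaussian targets, the number of timesteps required by the integrators in [9] is governed by the ratio of the largest frequency to the smallest. For a general target, the analogous quantity is
$$
\mathcal R_M(\theta)=\big(\lambda_{\max}(M\Sigma)\,\lambda_{\max}(M^{-1}\mathcal J(\theta))\big)^{1/2}.
$$
It multiplies the time needed to cross the posterior by the largest local frequency.

**Proposition 1.**

(a) *For each $d$ and $\sigma\ge1$ there is a logistic regression posterior with $n=d$ and predictor variances at most $\sigma^2$ such that, with probability at least $1-e^{-d/(3\sigma)}$, we have $\mathcal R_M(\theta)\ge\sigma/5$ for every $M$.*

(b) *For all large $d$ there is a logistic regression posterior with $n\le2d$ and predictor variances at most $4$ such that, if $M$ is the Hessian at the mode, then $\mathcal R_M(\theta)\ge cd^{1/4}$ for every $\theta$.*

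*Proof.* Let $S(t)=1/(1+e^{-t})$ and $\xi\sim\mathcal N(0,1)$.

(a) Take a standard normal prior and, for each $j$, one success with predictor $\sigma\theta_j$. The $\theta_j$ are independent under $\pi$. Since $S(t)+S(-t)=1$, each $|\theta_j|$ has the law of $|\xi|$. Hence $1/3\le\operatorname{Var}\theta_j\le1$ and $\mathbb P(|\sigma\theta_j|\le1)\ge1/(3\sigma)$.

If $|\sigma\theta_j|\le1$ for some $j$, then $\mathcal J_{jj}\ge\sigma^2/6$. In that case submultiplicativity of the operator norm gives $\mathcal R_M^2\ge\lambda_{\max}(\Sigma\mathcal J)\ge\sigma^2/18$.

(b) Let $m=d-1$. Give $\theta_1,\dots,\theta_m$ standard normal priors and one success each, with predictor $\theta_j$. Give $\theta_0$ the prior $\mathcal N(0.405\sqrt m,1)$, and call the resulting product posterior $\pi_0$. To obtain $\pi$, add $m$ successes that share the predictor
$$
s=x^T\theta=m^{-1/2}(\theta_1+\dots+\theta_m)-\theta_0 .
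$$

Under $\pi_0$ we have $\mathbb E\theta_1=2\mathbb ES'(\xi)\ge\frac12\mathbb Ee^{-\xi^2/4}>0.408$. So $s$ has mean at least $0.003\sqrt m$ and variance at most $2$, and $S(s)^m\to1$ in probability. For large $m$ it follows that $\pi\le2\pi_0$, and all predictor variances under $\pi$ are at most $4$. The density of $s$ under $\pi$ is then at most $1$, which gives $x^T\Sigma x\ge1/12$.

At the mode, put $F=mS(-s)$. There $\theta_0=0.405\sqrt m-F$ and $\theta_1=\dots=\theta_m=t$, where $t-S(-t)=F/\sqrt m$. The function $t-S(-t)$ has slope at least $1$ and a zero in $(0,0.402)$. Thus $0<t\le0.402+F/\sqrt m$, and
$$
F-0.405\sqrt m<s\le2F-0.003\sqrt m .
$$
If $s$ were negative, then $F>m/2$, contradicting the first inequality. So $s\ge0$ and $F\ge0.0015\sqrt m$.

Consequently $M\succeq FS(s)xx^T\succeq\frac12Fxx^T$, and $\lambda_{\max}(M\Sigma)\ge c\sqrt m$. Finally, a unit vector $y\perp x$ has $y^TMy\le5/4$ and $y^T\mathcal J(\theta)y\ge1$. Hence $\lambda_{\max}(M^{-1}\mathcal J(\theta))\ge4/5$. ∎

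Part (b) leads us to change the mass matrix, and part (a) to change the splitting as well.

## 4 Preconditioning

Suppose that we are given *pilot estimates* $\hat\mu,\hat\Sigma$ with
$$
\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad(\hat\mu-\mu)^T\Sigma^{-1}(\hat\mu-\mu)\le1. \tag{5}
$$
We take $M=\hat\Sigma^{-1}$ and change variables to $\hat\Sigma^{-1/2}(\theta-\hat\mu)$, which preserves the form (1). From now on, therefore,
$$
M=I,\qquad\tfrac12I\preceq\Sigma\preceq2I,\qquad|\mu|^2\le2 .
$$
Set
$$
\sigma_i=|x_i|,\qquad\hat x_i=x_i/\sigma_i,\qquad m_i=\min(\sigma_i,1).
$$
Up to a factor $\sqrt2$, $\sigma_i$ is the posterior standard deviation of $s_i$.

By (F2), the Poincaré inequality $\operatorname{Var}f\le\psi\,\mathbb E|\nabla f|^2$ holds with $1\le\psi\le C\log(2d)$. For $u\in C_c^\infty$ we have $\mathbb E|\nabla u|^2=-\mathbb E[(u-\mathbb Eu)\mathcal Lu]$, and so
$$
\mathbb E|\nabla u|^2\le\psi\|\mathcal Lu\|_2^2 . \tag{6}
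$$
All logarithms will be collected in a parameter
$$
q\ge q_0+\log N, \tag{7}
$$
where $q_0\ge20$ is an absolute constant large enough to ensure $4\sqrt\psi\le q$ and $8\psi\le3^q$. Note that $\psi\le Cq$ and $d^{1/q}\le N^{1/q}\le e$.

The *capped Hessian* is
$$
W(\theta)=\sum_im_i^2D_i\,\hat x_i\hat x_i^T\preceq\mathcal J(\theta).
$$
The Cramér–Rao inequality gives the lower bound $\mathbb E\mathcal J\succeq\Sigma^{-1}$. The next theorem goes in the opposite direction.

**Theorem 2.** *For every integrable target (1), under (5) and (7), $\|W\|_q\le Cq^3$.*

*Proof.* We first show that a shift of $W$ is concentrated around its mean, and then bound that mean. Increasing $q$ by less than $4$, we may assume that $q/2$ is an odd integer. Put $\lambda=(7eq)^2$ and $K=W+\lambda I$.

*Step 1: derivatives of $K$.* Let $\partial_1,\dots,\partial_d$ be the derivatives along the columns of $\mathcal J(\theta)^{-1/2}$. Fix $y\in\mathbb R^d$ and set $a_i=m_i^2\phi_i'''(s_i)D_i^{-1/2}\,\hat x_i^Ty$. Direct differentiation gives
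$$
\sum_l y^T(\partial_lK)K^{-1}(\partial_lK)y=\sum_{i,j}a_ia_j\Big(\sqrt{D_iD_j}\;x_i^T\mathcal J^{-1}x_j\Big)\big(\hat x_i^TK^{-1}\hat x_j\big).
$$
The matrix in the first parenthesis is an orthogonal projection. The matrix in the second is positive semidefinite, with diagonal entries at most $1/\lambda$. By (4), the sum is at most $\lambda^{-1}\sum_ia_i^2$. Since $|\phi_i'''|\le\phi_i''$ and $m_i\le1$, we have $\sum_ia_i^2\le y^TWy$. Therefore
$$
\sum_l(\partial_lK)K^{-1}(\partial_lK)\preceq\lambda^{-1}K. \tag{8}
$$

*Step 2: concentration.* Let $\bar K=\mathbb EK$ and $B=\bar K^{-1/2}K\bar K^{-1/2}$, so that $\mathbb EB=I$. Inequality (8) also holds with $B$ in place of $K$. Since $B^{-1}\succeq\|B\|^{-1}I$, it follows that
$$
\sum_l(\partial_lB)^2\preceq\lambda^{-1}\|B\|^2I .
$$
The matrix form of (F1), Lemma 8 in Appendix B, now gives
$$
\|B-I\|_q\le eq\lambda^{-1/2}\|B\|_q\le\tfrac17\big(1+\|B-I\|_q\big).
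$$
Hence $\|B-I\|_q\le1/6$. By Markov's inequality, $K\succeq\bar K/2$ outside an event of probability at most $3^{-q}$. As $K\succeq\lambda I$ everywhere,
$$
\mathbb EK^{-1}\preceq2\bar K^{-1}+3^{-q}\lambda^{-1}I. \tag{9}
$$

*Step 3: the mean.* For $u\in C_c^\infty$, (3) and (6) give
$$
\mathbb E[\nabla u^TK\nabla u]\le(1+\lambda\psi)\|\mathcal Lu\|_2^2\le2\lambda\psi\|\mathcal Lu\|_2^2 .
$$
Integration by parts and the Cauchy–Schwarz inequality then yield
$$
-\mathbb E[y^T(\theta-\mu)\,\mathcal Lu]=\mathbb E[y^T\nabla u]\le\big(2\lambda\psi\;y^T\mathbb E[K^{-1}]y\big)^{1/2}\|\mathcal Lu\|_2 .
$$
By the density statement in (F3), $\Sigma\preceq2\lambda\psi\,\mathbb EK^{-1}$. With (9) and $8\psi\le3^q$ we obtain
$$
\tfrac12I\preceq4\lambda\psi\bar K^{-1}+\tfrac14I .
$$
Thus $\bar K\preceq16\lambda\psi I$, and $\|W\|_q\le\|\bar K\|\,\|B\|_q\le Cq^3$. ∎

The use of entrywise products in Step 1 is borrowed from the analysis of the volumetric barrier [29].

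Let $\sigma=\max_i\sigma_i$. Since $\mathcal J\preceq\max(1,\sigma^2)W$, the theorem gives $\mathcal R_M\le C(1+\sigma)q^{3/2}$ with probability at least $1-e^{-q}$. By Proposition 1(a), the dependence on $\sigma$ cannot be improved. In the example of Proposition 1(b), the inverse covariance gives a polylogarithmic ratio.

## 5 The sampler

### 5.1 Splitting the potential

Call a logistic or Poisson term *narrow* if $\sigma_i\le1/(16q)$, and *wide* otherwise. We write $\phi_i=\chi_i+r_i$, with $\chi_i$ piecewise linear, as follows.

- For a Gaussian or narrow term, $\chi_i$ is the tangent line to $\phi_i$ at $o_i$.
- For a wide logistic term, $\chi_i(s)=\max(s,0)$, so that $r_i(s)=\log(1+e^{-|s|})$.
- For a wide Poisson term, $\chi_i=0$.

The splitting is $H=H_0+U_1$, where
$$
H_0=\tfrac12|p|^2+U_0,\qquad U_0=b^T\theta+\sum_i\chi_i(s_i),\qquad U_1=\sum_ir_i(s_i).
$$

The potential $U_1$ need not be small. What matters is that each residual force is controlled pointwise by the curvature of its own term. With $\eta_i=|\hat x_i^T\theta|$, we claim that
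$$
|r_i'(s_i)|\le\beta(\theta)\,m_iD_i,\qquad\beta=32q+\sqrt2\,\max_i\eta_ie^{\eta_i/(16q)}. \tag{10}
$$
For a wide term, $|r_i'|\le2D_i$ and $m_i>1/(16q)$. For a narrow term, (2) gives $|r_i'|\le D_i(e^{\sigma_i\eta_i}-1)$, and $m_i=\sigma_i$. For a Gaussian term, $|r_i'|=\sigma_i\eta_i$ and $D_i=1$. In that case $\mathcal J\succeq x_ix_i^T$, so (F1) gives $\operatorname{Var}s_i\le1$ and hence $\sigma_i\le\sqrt2\,m_i$. This proves (10).

By (F4), $\mathbb P(\eta_i>t)\le e^{1-t/2}$. It follows that $\|\eta_i\|_{4q}\le Cq$ and $\mathbb Ee^{\eta_i/4}\le C$. We apply the Cauchy–Schwarz inequality to each term in the maximum, and pay a factor $N^{1/(2q)}\le e$ for the maximum itself. The result is
$$
\|\beta\|_{2q}\le Cq. \tag{11}
$$

### 5.2 Bounces in place of kicks

The process $Z_t=(\theta_t,p_t)$ follows the flow of $H_0$. This flow consists of parabolic arcs, because the force changes only at a *crossing* of a hyperplane $s_i=0$ belonging to a wide logistic term. In addition, term $i$ triggers a *bounce*
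$$
p\mapsto p-2(\hat x_i^Tp)\hat x_i\qquad\text{at rate}\qquad\lambda_i(\theta,p)=\big(r_i'(s_i)\,x_i^Tp\big)_+ .
$$

We simulate the bounces by thinning. Put $\bar r_i(s)=2\phi_i''(o_i)\cosh(s-o_i)$ for narrow terms and $\bar r_i=r_i$ for the others. By (2), $r_i'$ and $\bar r_i'$ have the same sign and $|r_i'|\le|\bar r_i'|$. *Candidates* arrive at rate $(\bar r_i'(s_i)x_i^Tp)_+$ and are accepted with probability $r_i'/\bar r_i'$. An *event* is a candidate or a crossing.

Let $X$ be the matrix with rows $x_i^T$. The Gram matrix $G=XX^T$ is computed once, and its columns are denoted by $G_i$.

> **Algorithm 1** (one transition). *Input:* $\theta,q,G$ and the data in (1).
>
> 1. Draw $p\sim\mathcal N(0,I)$ and a duration $T$ uniform on $[0,q]$.
> 2. Compute $F=-\nabla U_0(\theta)$, $s=o+X\theta$, $v=Xp$ and $a=XF$.
> 3. For every $i$, use the parabola $s_i+tv_i+\frac12t^2a_i$ to draw the next candidate time and, for wide logistic terms, to compute the next crossing time.
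> 4. Advance $\theta,p,s,v$ under the constant force $F$ to the earliest event. If the total time reaches $T$ first, stop there and return $\theta$.
> 5. For a candidate of term $i$, with probability $r_i'(s_i)/\bar r_i'(s_i)$ set $\gamma=2v_i/\sigma_i^2$, $p\leftarrow p-\gamma x_i$ and $v\leftarrow v-\gamma G_i$.
> 6. For each term $i$ that is crossing, set $F\leftarrow F-\operatorname{sign}(v_i)x_i$ and $a\leftarrow a-\operatorname{sign}(v_i)G_i$.
> 7. Return to step 3.

Step 2 costs $O(Nd)$. In step 3, the candidate of term $i$ occurs when the upward variation of $\bar r_i$ along the parabola reaches a standard exponential variable. There are at most four monotone pieces, and each has an elementary inverse, so this time is found in $O(1)$ operations. Each event therefore costs $O(N)$.

### 5.3 Main result

**Theorem 3.** *Let $\pi$ be any integrable target of the form (1). Assume that the pilot estimates satisfy (5), that $q$ satisfies (7), and that $G$ has been stored. Then Algorithm 1 has the following properties.*

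1. *It is well defined for almost every starting point, and it is reversible with respect to $\pi$.*
2. *At stationarity, a transition costs on average at most $Cq^3Nd$ operations.*
3. *Every nonconstant $f\in L^4(\pi)$ with $\|f-\mathbb Ef\|_4\le e^q\|f-\mathbb Ef\|_2$ has $\tau_f\le Cq^5$. An effective sample of $f$ thus costs at most $Cq^8Nd$ operations.*
4. *Suppose that the initial law is at most $\Lambda\pi$, with $\Lambda\le e^q$. After $Cq^6$ transitions, the total variation distance to $\pi$ is at most $e^{-q}$. These transitions cost on average at most $C\Lambda q^9Nd$ operations.*

With $q$ of order $\log N$, item 3 covers all observables whose kurtosis is bounded by a fixed power of $N$.

## 6 Cost and decorrelation

### 6.1 The number of events

Let $\varrho_i$ be the density of $s_i$ under $\pi$. It is log-concave and positive, hence continuous. Define
$$
\mathcal E=\sum_i\sigma_i\,\mathbb E|\bar r_i'(s_i)|+\sum_{i\text{ wide logistic}}\sigma_i\varrho_i(0).
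$$

**Lemma 4.** $\mathcal E\le Cq^2d$.

*Proof.* Integration by parts gives the virial identity
$$
\sum_i\operatorname{Cov}\big(\phi_i'(s_i),s_i\big)=\mathbb E[(\theta-\mu)^T\nabla U]=d .
$$
Let $\tilde s_i$ be an independent copy of $s_i$, and put $h_i=|\tilde s_i-s_i|$. By (2),
$$
\operatorname{Cov}\big(\phi_i'(s_i),s_i\big)=\tfrac12\mathbb E\big[(\phi_i'(\tilde s_i)-\phi_i'(s_i))(\tilde s_i-s_i)\big]\ge\tfrac12\mathbb E\big[D_ih_i(1-e^{-h_i})\big].
$$
By (F4), $\varrho_i\le\sqrt2/\sigma_i$. Given $s_i$, we thus have $h_i\ge\sigma_i/6$ with probability at least $1/2$. It follows that
$$
\sum_i\sigma_im_i\,\mathbb ED_i\le Cd. \tag{12}
$$
We compare each summand of $\mathcal E$ with the corresponding summand of (12).

*Candidates.* For a wide term, $\mathbb E|\bar r_i'|\le2\mathbb ED_i\le32q\,m_i\mathbb ED_i$. For a Gaussian term, $\mathbb E|\bar r_i'|=\sigma_i\mathbb E\eta_i\le Cm_i\mathbb ED_i$. For a narrow term, the tail bound on $\eta_i$ and (2) give
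$$
\mathbb E|\bar r_i'|=2\phi_i''(o_i)\,\mathbb E\sinh(\sigma_i\eta_i)\le Cm_i\phi_i''(o_i),\qquad\mathbb ED_i\ge\phi_i''(o_i)\,\mathbb Ee^{-\sigma_i\eta_i}\ge c\,\phi_i''(o_i).
$$
So the first sum in $\mathcal E$ is at most $Cqd$.

*Crossings.* Let $\ell(t)$ be the length of the interval $\{\varrho_i\ge e^{-t}\max\varrho_i\}$. Log-concavity gives $\ell(t)\le\max(1,t)\ell(1)$, so
$$
1=\max\varrho_i\int_0^\infty e^{-t}\ell(t)\,dt\le2\ell(1)\max\varrho_i .
$$
Hence $\ell(1)\ge\sigma_i/3$. The interval $\{\varrho_i\ge\varrho_i(0)/e\}$ is at least this long and contains $0$. Its intersection with $[-1,1]$ therefore has length at least $m_i/3$, and there $\phi_i''\ge1/6$. This gives $\mathbb ED_i\ge c\,m_i\varrho_i(0)$.

As $m_i>1/(16q)$ for a wide term, we conclude that $\varrho_i(0)\le Cq^2m_i\mathbb ED_i$. By (12), the second sum is at most $Cq^2d$. ∎

**Lemma 5.** *If $Z_0\sim\Pi$, the process is almost surely defined for all times and is stationary. For each $t$, the pair $(\theta_0,\theta_t)$ is exchangeable, and the mean number of events in $[0,t]$ is at most $t\mathcal E$.*

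The proof is in Appendix A. Lemmas 4 and 5 give items 1 and 2 of Theorem 3.

### 6.2 Decorrelation

Bounces randomize the momentum, so they might turn the motion into a slow diffusion. The next lemma rules this out. In its proof the full Hessian appears only through a term that is controlled by Bochner's identity. The only operator norm we need is that of $W$.

**Lemma 6.** *Let $f\in L^4(\pi)$ have mean zero, and let $\delta=f(\theta_T)-f(\theta_0)$ be its increment in one stationary transition. If $1/\alpha=1/2-1/q$, then*
$$
\|f\|_2\le Cq^{5/2}\|\delta\|_\alpha .
$$

*Proof.* Take $u\in C_c^\infty$ and $g(\theta,p)=p^T\nabla u(\theta)$. Write
$$
\xi_i=\hat x_i^Tp,\qquad\rho_i=\sigma_ir_i'(s_i),\qquad u_i=\hat x_i^T\nabla u .
$$

*Step 1: the generator.* A bounce of term $i$ occurs at rate $(\rho_i\xi_i)_+$ and changes $g$ by $-2\xi_iu_i$. We have
$$
2(\rho_i\xi_i)_+\xi_i=\rho_i\xi_i^2+|\rho_i|\,\xi_i|\xi_i|,\qquad\nabla U_1^T\nabla u=\sum_i\rho_iu_i .
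$$
The generator $\mathcal A$ of the process therefore satisfies
$$
\mathcal Ag=\mathcal Lu+\big(p^T\nabla^2u\,p-\Delta u\big)-\sum_i\rho_iu_i(\xi_i^2-1)-\sum_i|\rho_i|u_i\,\xi_i|\xi_i| . \tag{13}
$$
Given $\theta$, each of the last three terms has mean zero. In particular $\mathbb E[\mathcal Ag\mid\theta]=\mathcal Lu$.

*Step 2: the size of $\mathcal Ag$.* The second term in (13) has conditional variance $2\|\nabla^2u\|_F^2$.

For the two sums, let $h$ be a centred, square-integrable function of a standard normal variable, with coefficients $h_k$ in the orthonormal Hermite basis. For any real numbers $a_i$,
$$
\mathbb E\Big(\sum_ia_ih(\xi_i)\Big)^2=\sum_{k\ge1}h_k^2\sum_{i,j}a_ia_j(\hat x_i^T\hat x_j)^k .
$$
Put $w_i=m_i^2D_i$. The matrix $(\sqrt{w_iw_j}\,\hat x_i^T\hat x_j)$ has norm $\|W\|$. The matrix $((\hat x_i^T\hat x_j)^{k-1})$ is positive semidefinite with unit diagonal. By (4), each inner sum is at most $\|W\|\sum_ia_i^2/w_i$.

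In our two sums $|a_i|=|\rho_iu_i|$, and (10) gives
$$
\sum_i\frac{\rho_i^2u_i^2}{w_i}\le\beta^2\sum_iD_i(x_i^T\nabla u)^2=\beta^2\,\nabla u^T\mathcal J\nabla u .
$$
It follows that $\mathbb E[(\mathcal Ag)^2\mid\theta]\le CY^2V^2$, where
$$
Y=1+\beta\|W\|^{1/2},\qquad V^2=(\mathcal Lu)^2+\|\nabla^2u\|_F^2+\nabla u^T\mathcal J\nabla u .
$$
By (3), $\|V\|_2^2=2\|\mathcal Lu\|_2^2$. By (11) and Theorem 2,
$$
\|Y\|_q\le1+\|\beta\|_{2q}\|W\|_q^{1/2}\le Cq^{5/2}.
$$
Let $1/\alpha'=1/2+1/q$. Since $\alpha'<2$, conditional Jensen and Hölder inequalities give
$$
\|\mathcal Ag\|_{\alpha'}\le C\|YV\|_{\alpha'}\le Cq^{5/2}\|\mathcal Lu\|_2 . \tag{14}
$$

*Step 3: averaging over the duration.* Since $Z_T\sim\Pi$, Step 1 gives
$$
\mathbb E[f\mathcal Lu]=\mathbb E[f(\theta_T)\mathcal Ag(Z_T)]=\mathbb E[f(\theta_0)\mathcal Ag(Z_T)]+\mathbb E[\delta\,\mathcal Ag(Z_T)].
$$
The function $u$ has compact support, so the drift of $g$ and its jump sizes weighted by their rates are bounded by a multiple of $1+|p|^2$. Thus $g(Z_t)-\int_0^t\mathcal Ag(Z_{t'})\,dt'$ is a martingale. As $T$ is uniform on $[0,q]$,
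$$
\big|\mathbb E[f(\theta_0)\mathcal Ag(Z_T)]\big|=\frac1q\big|\mathbb E[f(\theta_0)(g(Z_q)-g(Z_0))]\big|\le\frac2q\|f\|_2\|g\|_2 .
$$
By (6), $\|g\|_2\le\sqrt\psi\,\|\mathcal Lu\|_2\le(q/4)\|\mathcal Lu\|_2$. Together with (14), this yields
$$
|\mathbb E[f\mathcal Lu]|\le\Big(\tfrac12\|f\|_2+Cq^{5/2}\|\delta\|_\alpha\Big)\|\mathcal Lu\|_2 .
$$
By (F3) we may let $\mathcal Lu\to f$ in $L^2(\pi)$, and the lemma follows. ∎

*Proof of Theorem 3, items 3 and 4.* Let $Q$ be the transition operator, which is self-adjoint by Lemma 5. The stationary autocovariance $\mathbb E[f(\theta_0)f(\theta_t)]$ is continuous in $t$, so it is the cosine transform of a positive measure. Averaging over $t\in[0,q]$ and using $\sin x/x\ge-1/2$, we get $I+Q\succeq\frac12I$. Hence
$$
\|f\|_2^2-\|Qf\|_2^2=\langle f,(I+Q)(I-Q)f\rangle\ge\tfrac12\langle f,(I-Q)f\rangle=\tfrac14\|\delta\|_2^2 . \tag{15}
$$

We now use the standard iteration for inequalities of Nash type [20]. Suppose that $\mathbb Ef=0$ and $\|f\|_4\le1$. By interpolation,
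$$
\|\delta\|_\alpha\le\|\delta\|_2^{1-4/q}\|\delta\|_4^{4/q}\le2\|\delta\|_2^{1-4/q}.
$$
For $q\ge20$ we have $q/(q-4)\le1+5/q$, and $q^{1/q}$ is bounded. Lemma 6 therefore gives
$$
\|\delta\|_2^2\ge cq^{-5}\big(\|f\|_2^2\big)^{1+5/q}.
$$
Since $Q$ contracts $L^4$, this applies to every $Q^kf$. By (15), the numbers $y_k=\|Q^kf\|_2^2$ satisfy $y_{k+1}\le y_k(1-cq^{-5}y_k^{5/q})$. Consequently
$$
y_{k+1}^{-5/q}\ge y_k^{-5/q}+1/k_0,\qquad k_0=Cq^6 .
$$
Summing over $k$ and undoing the normalization, we find that every nonzero, mean-zero $f\in L^4(\pi)$ satisfies
$$
\|Q^kf\|_2\le\Big(\|f\|_2^{-10/q}+\frac k{k_0}\|f\|_4^{-10/q}\Big)^{-q/10}. \tag{16}
$$

If $\|f\|_4\le e^q\|f\|_2$, then (16) gives
$$
\tau_f\le1+2\int_0^\infty\Big(1+\frac x{e^{10}k_0}\Big)^{-q/10}dx\le1+\frac{Ck_0}q\le Cq^5 .
$$
This is item 3.

For item 4, let $1+f$ be the initial density with respect to $\pi$, so that $\|f\|_4\le e^q$. After $k$ transitions the density is $1+Q^kf$. By (16), $\|Q^kf\|_2\le e^q(k_0/k)^{q/10}$, which is at most $e^{-q}$ once $k\ge e^{20}k_0$. The law of the whole run is at most $\Lambda$ times its stationary law, so the cost bound follows from item 2. ∎

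### 6.3 The limit of infinite stiffness

Since Theorem 3 is uniform in the covariates, it extends to hard constraints.

**Corollary 7.** *Let $\mathcal P\subset\mathbb R^d$ be a polytope with $n$ facets whose uniform law $\nu$ has mean zero and covariance $I$. Suppose that its Gram matrix of facet normals is stored, and that we have a starting point with law at most $\Lambda\nu$. For $0<\varepsilon<1$, a point within $\varepsilon$ of $\nu$ in total variation can be generated with at most $C\Lambda\,nd\log^9(2n\Lambda/\varepsilon)$ operations on average.*

*Proof.* Write $\mathcal P=\{h\le0\}$, where $h(\theta)=\max_i(a_i^T\theta-\gamma_i)$ and $|a_i|=1$. For $t\ge1$, let $\pi_t$ be the target (1) with $b=0$ and logistic terms $s_i=t(a_i^T\theta-\gamma_i)-\sqrt t$.

As $t\to\infty$, $e^{-U}\to1$ uniformly on $\mathcal P$, while $e^{-U}\le\min(1,e^{\sqrt t-th})$ everywhere. By (F4), the nonnegative variable $\gamma_i-a_i^T\theta$ has density at most $1$ under $\nu$, so its mean $\gamma_i$ is at least $1/2$. Hence $\{h\le x\}\subset(1+2x)\mathcal P$ for $x\geq 0$. It follows that $\pi_t\to\nu$ in total variation and in the first two moments, at a rate depending only on $n$ and $d$.

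For large $t$, then, (5) holds with $\hat\mu=0$ and $\hat\Sigma=I$. Moreover $\nu\le2\pi_t$, and $\pi_t$ is within $\varepsilon/2$ of $\nu$. Apply item 4 of Theorem 3 with $q=q_0+\log(2n\Lambda/\varepsilon)$. ∎

For comparison, the amortized ball walk of [23], combined with (F2), takes $\tilde O(nd^2)$ operations from a warm start.

## Appendix A Exactness of the sampler

We prove Lemma 5 by time reversal. Call a meeting with the hyperplanes *regular* if it is transversal and involves only one hyperplane, which several terms may share. Stop the process at the first time $\zeta$ at which events accumulate or an irregular meeting occurs. Write $z^*=(\theta,-p)$ and $\lambda=\sum_i\lambda_i$.

*Paths with prescribed bounces.* Fix $t$ and a finite list of bounce times $t_j\in(0,t)$ with labels $i_j$. Consider the initial points whose path, with these bounces imposed, meets the hyperplanes finitely often, always regularly, and never at the times $0,t_j,t$. They form an open set.

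On this set $z_0\mapsto z_t^*$ is a bijection onto the corresponding set for the reversed list. It preserves volume. Indeed, bounces are reflections, the field $(p,-\nabla U_0)$ is divergence free away from the hyperplanes, and its flux through a hyperplane is the same on both sides.

The joint density of $z_0$ and this list of bounces is proportional to
$$
e^{-H(z_0)}\exp\Big(-\int_0^t\lambda(z_{t'})\,dt'\Big)\prod_j\lambda_{i_j}(z_{t_j-}). \tag{17}
$$
At a bounce, $\lambda_{i_j}(z_{t_j+}^*)=\lambda_{i_j}(z_{t_j-})$. Along the path $H_0$ is constant, and $\lambda(z)-\lambda(z^*)=dU_1/dt$. Hence (17) takes the same value for the reversed path.

Integrating over all lists, we conclude that $(Z_0,Z_t)$ and $(Z_t^*,Z_0^*)$ have the same law on the event that $t<\zeta$ and $\theta_t$ is on no hyperplane. In particular, the law of $Z_t$ restricted to that event is at most $\Pi$.

*Exceptional meetings.* The phase points at which a meeting is irregular lie in finitely many affine subspaces of codimension two. The points whose current parabolic arc leads to one of them therefore form a null set. So do the points whose arc reaches a hyperplane after a prescribed time.

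Apply the preceding domination at rational times shortly before the meeting. It shows that an irregular meeting after finitely many events has probability zero, and so does a meeting at a prescribed time. Thus
$$
\mathbb P(Z_t\in A,\ t<\zeta)\le\Pi(A)\qquad\text{for all }t\text{ and }A. \tag{18}
$$

*No accumulation.* By (18), the mean number of candidates of term $i$ before $t\wedge\zeta$ is at most
$$
t\,\mathbb E\big(\bar r_i'(s_i)x_i^Tp\big)_+\le t\sigma_i\,\mathbb E|\bar r_i'(s_i)| .
$$
The number of crossings of term $i$ is at most
$$
\liminf_{h\downarrow0}\frac1{2h}\int_0^{t\wedge\zeta}\mathbf 1\{|s_i|<h\}\,|x_i^Tp|\,dt' .
$$
By Fatou's lemma and (18), its mean is at most $t\sigma_i\varrho_i(0)$.

The mean number of events before $t\wedge\zeta$ is therefore at most $t\mathcal E$, which is finite by Lemma 4. Hence $\zeta=\infty$ almost surely. Equality then holds in (18), and the reversal identity gives exchangeability. ∎

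## Appendix B A matrix Brascamp–Lieb inequality

The following lemma is an instance of the matrix Poincaré inequalities of [2, 16]. We include the symmetrization proof of Huang and Tropp [16] in the form we need. As in Section 4, the $\partial_l$ are the derivatives along the columns of $\mathcal J^{-1/2}$. Put $\Gamma(F)=\sum_l(\partial_lF)^2$.

**Lemma 8.** *Let $F$ be a smooth function with values in the symmetric $d\times d$ matrices, such that $\|F\|$ and $\|\Gamma(F)\|$ have moments of all orders. If $q=2k$ with $k\ge3$ odd, then*
$$
\|F-\mathbb EF\|_q\le q\,d^{1/q}\,\|\Gamma(F)\|_{q/2}^{1/2}.
$$

*Proof.* Let $\theta,\tilde\theta$ be independent draws from $\pi$, and set $A=F(\theta)-F(\tilde\theta)$. Since $k$ is odd, $\mathbb EA^k=0$. Apply (F1) for $\pi\otimes\pi$ to each entry of $A^k$. This gives
$$
\mathbb E\operatorname{tr}A^{2k}\le\mathbb E\sum_l\|\partial_l(A^k)\|_F^2,
$$
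where the sum runs over the derivatives in both variables.

Work in an eigenbasis of $A$, with eigenvalues $a_i$. The $(i,j)$ entry of $\partial_l(A^k)$ is $(\partial_lA)_{ij}$ multiplied by
$$
k\int_0^1\big(ta_i+(1-t)a_j\big)^{k-1}dt .
$$
By convexity, the square of this multiplier is at most $\frac12k^2(a_i^{2k-2}+a_j^{2k-2})$. Using Hölder's inequality for traces, we obtain
$$
\begin{aligned}
\mathbb E\operatorname{tr}A^{2k}&\le k^2\,\mathbb E\operatorname{tr}\big[\big(\Gamma(F)(\theta)+\Gamma(F)(\tilde\theta)\big)A^{2k-2}\big]\\
&\le2k^2\big(\mathbb E\operatorname{tr}\Gamma(F)^k\big)^{1/k}\big(\mathbb E\operatorname{tr}A^{2k}\big)^{1-1/k}.
\end{aligned}
$$
Thus $(\mathbb E\operatorname{tr}A^q)^{1/q}\le\sqrt2\,k\,d^{1/q}\|\Gamma(F)\|_k^{1/2}$. By Jensen's inequality, the left-hand side is at least $\|F-\mathbb EF\|_q$. ∎
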